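# How close to admissible can a kernel be for multimodal distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reproducing kernel is admissible for a location-scale family if the distance between two embedded members decreases when their locations approach each other and when their common scale grows. We determine how far these requirements can fail for distributions with at most $n$ modes. On the real line, for every scale mixture of Gaussian kernels, reducing the shift increases the distance by at most the factor $C_n=1/(2\sin\frac{\pi}{4n+2})$. No bounded continuous characteristic kernel achieves a smaller factor. For two modes the optimal factor is the golden ratio. For scale mixtures of Gaussian kernels on the line, multiplying the scale by $\lambda\ge1$ increases the distance by a factor $O_n(\lambda^{2n-2})$, and for $n\ge2$ no smooth nonconstant translation-invariant kernel has a smaller exponent. For these scale mixtures, the bound $C_n$ also holds in every dimension for parallel shifts of mixtures of $n$ Gaussian distributions with arbitrary covariances. There it is asymptotically sharp when the kernel is integrable.

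**Keywords** Multimodal distributions · Reproducing kernels · RKHS embedding · Admissible kernels · Sharp inequalities · Gaussian mixtures

## 1 Introduction

Two-sample testing and minimum distance estimation both rest on a distance between probability measures. A convenient one is obtained by embedding the measures into a reproducing kernel Hilbert space (RKHS), see Sriperumbudur et al. (2010), Gretton et al. (2012) and Briol et al. (2019). Let $K$ be a bounded continuous real reproducing kernel on $\mathbb R^d$. For a finite signed measure $u$, or an integrable function regarded as one, put

$$\|u\|_K^2:=\iint K(x,y)\,\mathrm du(x)\,\mathrm du(y).$$

The distance between the embeddings of $\mathbb P_1$ and $\mathbb P_2$ is $\gamma_K(\mathbb P_1,\mathbb P_2)=\|\mathbb P_1-\mathbb P_2\|_K$. The kernel is *characteristic* if $\gamma_K$ is a metric.

A metric need not rank pairs of distributions in the order one expects. Chen, Hotz and Zhang (2021) therefore proposed a further criterion for choosing $K$. Given a random vector $X$ with law $\mathbb Q$, write $\mathbb P_{\mu,\sigma}$ for the law of $\mu+\sigma X$.

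**Definition 1.1** (Chen et al. 2021) The kernel $K$ is **admissible** for $\mathbb Q$ if $\gamma_K(\mathbb P_{\mu_1,\sigma},\mathbb P_{\mu_2,\sigma})$ is

**(A1)** strictly increasing in $\|\mu_1-\mu_2\|$, and

**(A2)** strictly decreasing in $\sigma$ when $\mu_1\neq\mu_2$.

They verified (A1) for strictly radially decreasing kernels when the symmetrization of $\mathbb Q$ has a radially decreasing density, and they treated Gaussian families in detail. They also showed that (A1) can fail for a Bernoulli distribution. From this they suggested that the notion may be useful only for a single mode, and they left several modes as a question for future work.

We show that the criterion has an exact quantitative form for any number of modes. The failure of (A1) is measured as follows.

**Definition 1.2** The **distortion** $D_K(\mathbb Q)\in[1,\infty]$ is the infimum of all $C\ge1$ such that

$$\gamma_K(\mathbb P_{\mu,\sigma},\mathbb P_{\mu+\theta h,\sigma})\le C\,\gamma_K(\mathbb P_{\nu,\sigma},\mathbb P_{\nu+h,\sigma})\tag{1}$$

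for all $\mu,\nu,h\in\mathbb R^d$, $0<\theta<1$ and $\sigma>0$.

Thus (A1) implies $D_K(\mathbb Q)=1$. In the estimation of a location, the distortion bounds the factor by which the population distance can rise along the segment from a trial value to the true one.

Our main result, Theorem 2.5, concerns the class $\mathcal M_n$ of distributions on $\mathbb R$ with at most $n$ modes. It states that

$$\min_K\ \sup_{\mathbb Q\in\mathcal M_n}D_K(\mathbb Q)=C_n:=\frac{1}{2\sin\frac{\pi}{4n+2}},\tag{2}$$

where the minimum is over all bounded continuous characteristic kernels, translation-invariant or not. We have

$$C_1=1,\qquad C_2=\frac{1+\sqrt5}{2},\qquad C_n=\frac{2n+1}{\pi}+O\Big(\frac1n\Big).$$

Every scale mixture of Gaussian kernels attains the minimum for all $n$ at once. Radial decrease of the kernel is not enough: we construct a smooth, strictly radially decreasing characteristic kernel whose distortion is unbounded on $\mathcal M_2$.

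The upper bound in (2) comes from a sharp $L^p$ inequality between differences of a piecewise monotone function. Its case $n=1$, $p=2$ amounts, for densities, to the theorem of Hodges and Lehmann (1954) that the difference of two independent copies of a unimodal variable is unimodal. Sharp bounds for an autocorrelation at one lag are classical when the length of the support is prescribed (Boas and Kac 1945; Willink 2002). Our extremal examples are also built from a half sine wave, but our inequality compares two lags and places no restriction on the support. Alon et al. (2021) proved that the Gaussian kernel distance has no spurious local minima in several Gaussian models, including a symmetric two-component mixture parametrized by its pair of opposite means. We know of no earlier bound on the distortion in terms of the number of modes when $n\ge2$.

We prove (2) in Sect. 2. In Sect. 3 we turn to (A2) on the line. For $n\ge2$ it does not hold up to any constant factor for a nonconstant translation-invariant kernel. For scale mixtures of Gaussian kernels it holds up to a constant times the power $2n-2$ of the ratio of the scales, and this power is optimal for smooth kernels. Section 4 treats multivariate Gaussian mixtures.

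## 2 Kernels of least distortion

Write $\hat u(t)=\int e^{-ix\cdot t}\,\mathrm du(x)$. If $K(x,y)=\psi(x-y)$ is continuous, Bochner's theorem gives a finite symmetric positive measure $\rho$ with $\psi=\hat\rho$, and

$$\|u\|_K^2=\int|\hat u(t)|^2\,\mathrm d\rho(t).\tag{3}$$

Such a kernel is characteristic if $\rho$ has full support (Sriperumbudur et al. 2010). We call $K$ a *Schoenberg kernel* if it is a scale mixture of Gaussian kernels, that is,

$$\psi(x)=\int_0^\infty e^{-s\|x\|^2}\,\mathrm d\omega(s)$$

for a nonzero finite positive measure $\omega$ on $(0,\infty)$ (Schoenberg 1938). These kernels are characteristic. They include the Gaussian, Laplace, Matérn and inverse multiquadric kernels. If $\varphi_s$ is the density of $N(0,I/(4s))$, then $e^{-s\|x\|^2}=(\pi/s)^{d/2}(\varphi_s*\varphi_s)(x)$, so

$$\|u\|_K^2=\int_0^\infty(\pi/s)^{d/2}\,\|u*\varphi_s\|_2^2\,\mathrm d\omega(s).\tag{4}$$

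For a function $f$ set

$$\Delta_hf(x):=f(x)-f(x-h),\qquad f_\sigma(x):=\sigma^{-d}f(x/\sigma).$$

If $\mathbb Q$ has density $f$ and $K$ is translation-invariant, then $\gamma_K(\mathbb P_{\mu,\sigma},\mathbb P_{\mu+h,\sigma})=\|\Delta_hf_\sigma\|_K$. Until Sect. 4 we take $d=1$.

**Definition 2.1** A continuous function $f:\mathbb R\to\mathbb R$ is *$n$-modal* if there are points

$$-\infty=t_0<t_1\le\dots\le t_{2n-1}<t_{2n}=\infty$$

such that $(-1)^{\ell-1}f$ is nondecreasing on $I_\ell:=(t_{\ell-1},t_\ell)$ for $1\le\ell\le2n$. The class $\mathcal M_n$ consists of the probability measures that are weak limits of distributions with Lipschitz $n$-modal densities.

The function $f$ may take negative values, and some $I_\ell$ may be empty. The class $\mathcal M_n$ is invariant under translations and dilations. By piecewise linear approximation, it contains every density with the above monotonicity pattern, continuous or not, and every distribution supported on at most $n$ points.

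Let $Z(g)$ be the number of sign changes of $g$. This is the supremum of those $k$ for which there are $x_0<\dots<x_k$ with $g(x_{i-1})g(x_i)<0$ for all $i$. A bound on $Z$ is preserved by pointwise limits. Gaussian densities $\varphi$ are variation diminishing: $Z(g*\varphi)\le Z(g)$ for bounded measurable $g$ (Karlin 1968). The following use of this fact goes back to Silverman (1981).

**Lemma 2.2** *If $\mathbb Q\in\mathcal M_n$ and $\varphi$ is a Gaussian density, then $\mathbb Q*\varphi$ is $n$-modal.*

*Proof* For a Lipschitz $n$-modal density $f$, a version of $f'$ has at most $2n-1$ sign changes. Hence so does $f'*\varphi=f*\varphi'$. Passing to weak limits gives $Z(\mathbb Q*\varphi')\le2n-1$. Thus $\mathbb Q*\varphi$ has at most $2n$ alternating intervals of monotonicity. It is positive and integrable, so it increases on the first and decreases on the last. □

We next prove the inequality behind (2). Let $S_n$ be the $n\times n$ summation matrix, $(S_nv)_\ell=v_1+\dots+v_\ell$, and let $\|S_n\|_p$ be its operator norm on $\ell^p$.

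**Theorem 2.3** *Let $f$ be $n$-modal, $1\le p<\infty$ and $0<a<b$. Then*

$$\|\Delta_af\|_p\le\|S_n\|_p\,\|\Delta_bf\|_p.\tag{5}$$

*The constant is the best possible for every $n$ and $p$. In particular, it equals $n$ for $p=1$ and $C_n$ for $p=2$.*

*Proof* We may assume $b=1$ and $\|\Delta_1f\|_p<\infty$. We shall sort the increments of $f$ into $2n$ classes and compare the classes one by one.

For an interval $J=(x,y)$ write $f[J]=f(y)-f(x)$. Suppose $f[J]\ne0$. Call $\ell$ a *witness* of $J$ if $J$ meets $I_\ell$ and $f[J]$ has the sign $(-1)^{\ell-1}$. A witness exists, since otherwise $f$ would be monotone on $J$ in the opposite direction. Define the *label* of $J$ as follows:

- if $J$ has a witness $\le n$, its label is the largest witness $\le n$;
- otherwise, its label is the smallest witness.

Intervals with $f[J]=0$ have no label.

Let $J$ have length less than $1$ and label $\ell$. Extend it to an open interval $E$ of length $1$, to the left if $\ell\le n$ and to the right if $\ell>n$. Let $J'$ be the interior of $E\setminus J$. Every $I_m$ meeting $E\setminus J$ has $m\le\ell$ in the first case and $m\ge\ell$ in the second. This has two consequences.

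(a) If $f[E]f[J]>0$, then $E$ has label $\ell$. Indeed, $E$ has all the witnesses of $J$, and any further witness is $\le\ell$ in the first case and $\ge\ell$ in the second.

(b) If $f[J']f[J]<0$, then the label of $J'$ is $<\ell$ in the first case and $>\ell$ in the second. Indeed, its witnesses differ from $\ell$ in parity.

Moreover, with $\varepsilon=\operatorname{sgn}f[J]$, the identity $f[J]=f[E]-f[J']$ gives

$$|f[J]|\le(\varepsilon f[E])_++(-\varepsilon f[J'])_+.\tag{6}$$

Let $V_\ell(y)=|\Delta_af(y)|$ if $(y-a,y)$ has label $\ell$, and $V_\ell(y)=0$ otherwise. Define $U_\ell(y)$ in the same way from $|\Delta_1f(y)|$ and $(y-1,y)$. These are Borel functions, and

$$\|\Delta_af\|_p^p=\sum_{\ell=1}^{2n}\|V_\ell\|_p^p,\qquad\|\Delta_1f\|_p^p=\sum_{\ell=1}^{2n}\|U_\ell\|_p^p.\tag{7}$$

We claim that

$$\|V_\ell\|_p\le\sum_{m=1}^{\ell}\|U_m\|_p\quad(\ell\le n),\qquad\|V_\ell\|_p\le\sum_{m=\ell}^{2n}\|U_m\|_p\quad(\ell>n).\tag{8}$$

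Fix $\ell\le n$. Put $s_{2j}=j$ and $s_{2j+1}=j+a$ for $j\ge0$, and let

$$J_i(y)=(y-s_{i+1},\,y-s_i).$$

These are adjacent intervals of lengths $a,1-a,a,\dots$, running to the left from $y$. Suppose that $J_0(y)$ has label $\ell$. Its *chain* $J_0(y),\dots,J_r(y)$ is continued as long as the increments of $f$ are nonzero and alternate in sign. By (b), the labels along the chain satisfy $\ell=\ell_0>\ell_1>\dots>\ell_r$, so the chain is finite. Applying (6) and (a) to each member in turn, we obtain

$$V_\ell(y)\le\sum_{i=0}^rU_{\ell_i}(y-s_i).$$

Let $A_{m,i}$ be the set of $y$ such that $J_0(y)$ has label $\ell$ and its chain has an $i$th member with label $m$. Then

$$V_\ell\le\sum_{m=1}^\ell W_m,\qquad W_m(y):=\sum_{i\ge0}1_{A_{m,i}}(y)\,U_m(y-s_i).$$

For fixed $m$ the sets $A_{m,i}$ are disjoint, because a label occurs at most once in a chain.

Their translates $A_{m,i}-s_i$ are disjoint too. Suppose that $y-s_i=y'-s_j$ with $y\in A_{m,i}$, $y'\in A_{m,j}$ and $i<j$. Signs alternate along a chain, so $i$ and $j$ both have the parity of $\ell-m$. Hence $j-i$ is even and $J_0(y)=J_{j-i}(y')$. This interval has label $\ell$, yet it is a later member of the chain of $y'$ and must have a smaller label. This is a contradiction.

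The two disjointness statements give

$$\|W_m\|_p^p=\sum_i\int_{A_{m,i}-s_i}U_m^p\le\|U_m\|_p^p,$$

and the first half of (8) follows from Minkowski's inequality. For $\ell>n$, parametrize intervals by their left endpoints and let the chains run to the right. The same argument, using the second case of (a) and (b), gives the second half.

By (8), each half of the vector $(\|V_\ell\|_p)_\ell$ is dominated by $S_n$ applied to the corresponding half of $(\|U_\ell\|_p)_\ell$, the second halves being read backwards. Together with (7) this proves (5).

For sharpness, take a nonzero $v\in[0,\infty)^n$ and put $a_j=a_{2n+1-j}=(S_nv)_j$ for $1\le j\le n$. Let $f$ be the compactly supported step function that jumps by $(-1)^{j-1}a_j$ at $j/2$, $1\le j\le2n$. Then

$$\|\Delta_{1/2}f\|_p=\|S_nv\|_p,\qquad\|\Delta_1f\|_p=\|v\|_p.$$

Replacing the jumps by steep ramps gives $n$-modal functions with nearly the same norms. Since $S_n$ attains its norm on a nonnegative vector, the constant cannot be lowered.

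Finally, $\|S_n\|_1=n$ is the largest column sum. The matrix $(S_n^{-1})^TS_n^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. It has the positive eigenvector $(\sin\frac{j\pi}{2n+1})_{j=1}^n$, with eigenvalue $4\sin^2\frac{\pi}{4n+2}$. By the Perron–Frobenius theorem this is its least eigenvalue, so $\|S_n\|_2=C_n$. □

The last computation is a discrete Wirtinger inequality of Fan et al. (1955). The case $p=1$ of (5) concerns the total variation distance, which is one minus the overlapping area that motivates Definition 1.1.

Lower bounds will be obtained from functions that change sign. Fix an even $C^\infty$ function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $[-\frac32,\frac32]$ and is nonincreasing on $[0,\infty)$. Since $\frac32<\frac\pi2$, we have $\hat\chi>0$ on $[-1,1]$. Let $\eta$ be a dilate of $\chi$, and let $b_1,\dots,b_{2n-1}$ alternate in sign with $b_1>0$. Then

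$$w(x)=\sum_{j=1}^{2n-1}b_j\,\eta(x-jT)\tag{9}$$

is $n$-modal, with $t_j=jT$, once $T$ is so large that the summands have disjoint supports. The next lemma turns such functions into densities by placing them on a wide plateau.

**Lemma 2.4** *Let $K$ be continuous and translation-invariant, and let $w\in C_c^\infty(\mathbb R)$ be $n$-modal. There are $n$-modal probability densities $f^L\in C_c^\infty(\mathbb R)$ and constants $m_L>0$ such that*

$$\lim_{L\to\infty}m_L\|\Delta_hf^L_\sigma\|_K=\|\Delta_hw_\sigma\|_K\qquad\text{for all }h\in\mathbb R,\ \sigma>0.$$

*Proof* Let $H>\max|w|$, and let $[-L,L]$ contain the support of $w$ and the points $t_1,\dots,t_{2n-1}$. Then $w+H\chi(\cdot/L)$ is nonnegative and $n$-modal. Write it as $m_Lf^L$ with $\int f^L=1$. By (3),

$$\|\Delta_h[\chi(\cdot/(\sigma L))]\|_K^2\le h^2\int|\sigma Lt\,\hat\chi(\sigma Lt)|^2\,\mathrm d\rho(t).$$

The function $\xi\hat\chi(\xi)$ is bounded and vanishes at $0$ and at infinity. The right side therefore tends to $0$ by dominated convergence. □

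**Theorem 2.5** *Let $n\ge1$.*

(i) *If $K$ is a Schoenberg kernel on $\mathbb R$, then $D_K(\mathbb Q)\le C_n$ for all $\mathbb Q\in\mathcal M_n$.*

(ii) *If $K$ is any bounded continuous characteristic kernel on $\mathbb R$, then $\sup_{\mathbb Q\in\mathcal M_n}D_K(\mathbb Q)\ge C_n$. This remains true when the supremum is restricted to $n$-modal densities in $C_c^\infty(\mathbb R)$.*

*Proof* (i) By Lemma 2.2, each function $\mathbb P_{0,\sigma}*\varphi_s$ is $n$-modal. Apply Theorem 2.3 with $p=2$ to it, square, and integrate over $s$ as in (4).

(ii) Suppose that (1) holds with a finite $C$ for all $n$-modal densities $f\in C_c^\infty(\mathbb R)$. We first pass to a translation-invariant kernel. The averages

$$K_R(x,y)=\frac1{2R}\int_{-R}^RK(x+\mu,y+\mu)\,\mathrm d\mu$$

converge weak-$*$ in $L^\infty(\mathbb R^2)$ along some sequence $R_j\to\infty$. The limit $\tilde K$ is invariant under diagonal translations. Hence $\tilde K(x,y)=\psi(x-y)$ almost everywhere for an even $\psi\in L^\infty(\mathbb R)$. For $u\in L^1(\mathbb R)$,

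$$\iint\psi(x-y)u(x)u(y)\,\mathrm dx\,\mathrm dy=\lim_j\frac1{2R_j}\int_{-R_j}^{R_j}\|u(\cdot-\mu)\|_K^2\,\mathrm d\mu\ge0.$$

A bounded function with this positivity property agrees almost everywhere with a continuous positive definite function (Folland 1995, Sect. 3.3). So $\tilde K$ may be taken continuous, with spectral measure $\rho$.

Averaging the square of (1) over $\nu$, with $\mu=0$, gives

$$C\|\Delta_1f\|_{\tilde K}\ge\|\Delta_{1/2}f\|_K>0,$$

because $K$ is characteristic. Hence $\rho$ is not concentrated at $0$. Averaging over $\mu=\nu$ and then using Lemma 2.4 gives

$$\|\Delta_Tw\|_{\tilde K}^2\le C^2\|\Delta_{2T}w\|_{\tilde K}^2\tag{10}$$

for every $T>0$ and every $n$-modal $w\in C_c^\infty(\mathbb R)$.

We apply this to (9). Choose $\eta$ so narrow that $\kappa:=\int_{t\ne0}|\hat\eta|^2\,\mathrm d\rho>0$. Put $\vartheta=\pi/(2n+1)$ and

$$b_j=\frac{\sin\frac\vartheta2+(-1)^{j-1}\sin\big((j+\frac12)\vartheta\big)}{2\cos\frac\vartheta2},\qquad0\le j\le2n,$$

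with $b_j=0$ for all other $j$. Then $b_0=b_{2n}=0$, and $b_j$ has the sign $(-1)^{j-1}$ for $1\le j\le2n-1$. Also $b_j-b_{j-1}=(-1)^{j-1}\sin j\vartheta$ for $0\le j\le2n+1$. Summation by parts yields

$$\sum_j(b_j-b_{j-2})^2=\sum_{j=1}^{2n+1}\big(\sin j\vartheta-\sin(j-1)\vartheta\big)^2=4\sin^2\frac\vartheta2\,\sum_j(b_j-b_{j-1})^2.\tag{11}$$

For $k=1,2$, formula (3) reads

$$\|\Delta_{kT}w\|_{\tilde K}^2=\int\Big|\sum_j(b_j-b_{j-k})e^{-ijTt}\Big|^2|\hat\eta(t)|^2\,\mathrm d\rho(t).$$

The integrand vanishes at $t=0$. Average over $T\in[M,2M]$ and let $M\to\infty$. For each $t\ne0$ the cross terms average to zero, so the limit is $\kappa\sum_j(b_j-b_{j-k})^2$ by dominated convergence. Now (10) and (11) give $1\le4C^2\sin^2(\vartheta/2)$, that is, $C\ge C_n$. □

For kernels vanishing at infinity, the Bernoulli example of Chen et al. (2021) yields the ratio $\sqrt2$ as $\sigma\to\infty$. The larger value $C_2$ is approached by two narrow peaks on a wide plateau, with a narrow notch halfway between them.

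Boundedness cannot be omitted from (ii). Consider the kernel $|x|+|y|-|x-y|$ of the energy distance (Sejdinovic et al. 2013) and a law $\mathbb Q$ with finite mean. The distance between two translates is a multiple of $\|\Delta_hF\|_2$, where $F$ is the distribution function. This is monotone in $|h|$ whatever the number of modes.

In the other direction, (i) does not extend to all the radially decreasing kernels considered by Chen et al. (2021), even with a larger constant.

**Example 2.6** There is a characteristic kernel $K(x,y)=\psi(x-y)$, with $\psi$ smooth and strictly decreasing on $[0,\infty)$, such that $\sup_{\mathbb Q\in\mathcal M_2}D_K(\mathbb Q)=\infty$.

For $k\ge2$ let $\psi_k(x)=e^{-x^2/k^2}(1+k^{-2}\cos x)$. Its spectral measure is

$$\rho_k=N(0,2k^{-2})+\tfrac12k^{-2}\big[N(1,2k^{-2})+N(-1,2k^{-2})\big].$$

For $x>0$,

$$\psi_k'(x)=-k^{-2}e^{-x^2/k^2}\big[2x(1+k^{-2}\cos x)+\sin x\big]<0.$$

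The function $w(x)=\chi(x+\pi)-2\chi(x)+\chi(x-\pi)$ is $2$-modal. Its transform $\hat w(t)=2(\cos\pi t-1)\hat\chi(t)$ is bounded, is $O(t^2)$, and does not vanish at $\pm1$. Put $u=\Delta_{2\pi}w$ and $v=\Delta_\pi w$. Then $|\hat u(t)|^2$ is bounded by a constant times each of $t^6$, $(t-1)^2$ and $(t+1)^2$, whereas $\hat v(\pm1)\ne0$. Consequently, for some $c>0$,

$$\int|\hat u|^2\,\mathrm d\rho_k=O(k^{-4}),\qquad\int|\hat v|^2\,\mathrm d\rho_k\ge ck^{-2}.$$

Since $\hat u$ vanishes at $0$ and at infinity, $e_j(r):=\int|\hat u(rt)|^2\,\mathrm d\rho_j(t)$ tends to $0$ both as $r\to0$ and as $r\to\infty$. We may thus choose $1=r_2<r_3<\cdots$ inductively so that $e_j(r_k/r_j)\le2^{-k}k^{-4}$ whenever $j\ne k$. Define

$$\psi(x)=\sum_{k\ge2}2^{-k}\psi_k(x/r_k).$$

The derivatives of $\psi_k$ of each order are bounded uniformly in $k$, so $\psi$ is smooth. It is strictly decreasing on $[0,\infty)$, and its spectral measure has full support. Moreover,

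$$\|\Delta_{2\pi r_k}w_{r_k}\|_K^2=\sum_j2^{-j}e_j(r_k/r_j)=O(2^{-k}k^{-4}),\qquad\|\Delta_{\pi r_k}w_{r_k}\|_K^2\ge c\,2^{-k}k^{-2}.$$

The assertion follows from Lemma 2.4 on letting $k\to\infty$.

## 3 Increasing the scale

We now ask how fast the distance can grow with $\sigma$, contrary to (A2). The answer depends on how much of the Fourier transform of a function with few sign changes can lie at high frequencies. For $k=0$ the following lemma is a form of Wiener's inequality for positive definite functions (see Shapiro 1975). The proof is given in the Appendix.

**Lemma 3.1** *For each $k\ge0$ there is a constant $A_k$ such that every continuous integrable $g:\mathbb R\to\mathbb R$ with $Z(g)\le k$ satisfies*

$$\int_{-R}^R|\hat g|^2\le A_k\Big(\frac Rr\Big)^{2k+1}\int_{-r}^r|\hat g|^2,\qquad R\ge r>0.$$

**Theorem 3.2** *For each $n\ge1$ there is a constant $B_n$, depending only on $n$, such that*

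$$\gamma_K(\mathbb P_{\mu_1,\lambda\sigma},\mathbb P_{\mu_2,\lambda\sigma})\le B_n\lambda^{2n-2}\,\gamma_K(\mathbb P_{\mu_1,\sigma},\mathbb P_{\mu_2,\sigma})\tag{12}$$

*for all Schoenberg kernels $K$ on $\mathbb R$, all $\mathbb Q\in\mathcal M_n$, $\mu_1,\mu_2\in\mathbb R$, $\sigma>0$ and $\lambda\ge1$.*

*Proof* By (4) it suffices to treat Gaussian kernels. After rescaling the line and absorbing $\sigma$ into $\mathbb Q$, we may assume $\mathrm d\rho=e^{-t^2}\mathrm dt$ and $\sigma=1$. Both sides of (12) are continuous under weak convergence of $\mathbb Q$, so we may convolve $\mathbb Q$ with a narrow Gaussian. By Lemma 2.2, it then has an $n$-modal density $f$ whose derivative $g$ is continuous and integrable, with $Z(g)\le2n-1$.

We write $\lesssim$ for inequalities up to factors depending only on $n$. With $h=|\mu_1-\mu_2|>0$, the square of the left side of (12) is

$$G(h,\lambda)=\frac1\lambda\int4\sin^2\Big(\frac{ht}{2\lambda}\Big)|\hat f(t)|^2e^{-t^2/\lambda^2}\,\mathrm dt.$$

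The part with $|t|\le1$ is at most $e\,G(h/\lambda,1)$. By Theorem 2.5(i), this is at most $eC_n^2G(h,1)$.

For the remaining part, let $m=\min(h,1)$ and

$$F(R)=\int_{-R}^R|\hat g|^2=\int_{-R}^Rt^2|\hat f(t)|^2\,\mathrm dt.$$

We use $4\sin^2(ht/2\lambda)\le4m^2(1+t^2/\lambda^2)$ and $(1+x)e^{-x}\le2e^{-x/2}$. Splitting into the ranges $2^j<|t|\le2^{j+1}$ and applying Lemma 3.1, we find that the part with $|t|>1$ is

$$\begin{aligned}&\lesssim\frac{m^2}\lambda\sum_{j\ge0}4^{-j}F(2^{j+1})\,e^{-4^j/(2\lambda^2)}\\&\lesssim\frac{m^2F(1)}\lambda\sum_{j\ge0}2^{(4n-3)j}e^{-4^j/(2\lambda^2)}\lesssim m^2F(1)\,\lambda^{4n-4}.\end{aligned}$$

Finally, $m^2t^2\le\pi^2\sin^2(mt/2)$ for $|t|\le1$. Hence $m^2F(1)\lesssim G(m,1)\le C_n^2G(h,1)$, again by Theorem 2.5(i). Adding the two parts gives $G(h,\lambda)\lesssim\lambda^{4n-4}G(h,1)$. □

**Theorem 3.3** *Let $n\ge2$, and let $K$ be a nonconstant continuous translation-invariant kernel on $\mathbb R$. Suppose that (12) holds for all $\mathbb Q\in\mathcal M_n$ and all values of the parameters, with some factor $B\lambda^\alpha$ in place of $B_n\lambda^{2n-2}$. Then $\alpha>0$. If $\int t^{4n-4}\,\mathrm d\rho(t)<\infty$, in particular if $K$ is smooth, then $\alpha\ge2n-2$.*

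*Proof* Choose $t_*>0$ in the support of $\rho$. In (9), take $\eta$ with $\hat\eta(t_*)\ne0$, let $T$ be a large odd multiple of $\pi/t_*$, and put $b_j=(-1)^{j-1}\binom{2n-2}{j-1}$. Then

$$|\hat w(t)|=|1-e^{-iTt}|^{2n-2}\,|\hat\eta(t)|,$$

and $\|\Delta_Tw\|_K>0$. By Lemma 2.4, the assumed inequality with $\lambda=1/\sigma$ gives

$$0<\|\Delta_Tw\|_K^2\le B^2\sigma^{-2\alpha}\|\Delta_Tw_\sigma\|_K^2\le4B^2\sigma^{-2\alpha}\int|\hat w(\sigma t)|^2\,\mathrm d\rho(t),\qquad0<\sigma\le1.$$

As $\sigma\to0$, the last integral tends to $0$. Under the moment condition it is $O(\sigma^{4n-4})$. Both assertions follow. □

In particular, for $n\ge2$ the exponent in (12) is exact for the Gaussian and the inverse multiquadric kernels.

## 4 Mixtures of non-radial Gaussian distributions

Let $\mathcal G_n(\mathbb R^d)$ be the set of mixtures $\sum_{j=1}^np_jN(\mu_j,\Sigma_j)$ with arbitrary probability weights, means and positive definite covariance matrices. For $d\ge2$ such a mixture can have more than $n$ modes (see Améndola et al. 2020). Only its restrictions to lines will matter, however. The next lemma is due to Carreira-Perpiñán and Williams (2003), and we include a short proof along their lines.

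**Lemma 4.1** *A positive linear combination of $n$ univariate Gaussian densities is $n$-modal.*

*Proof* We use induction, the case $n=1$ being clear. Normalize the combination $f$ to have mass one. The condition $Z(f')\le2n-1$ is preserved under limits of the parameters, so we may assume that only one component has the least variance. Then

$$f=\varphi*(p\delta_z+f_1),$$

where $\varphi$ is Gaussian and $f_1$ is a positive combination of $n-1$ Gaussian densities. On $[z-\varepsilon,z+\varepsilon]$, replace $f_1$ by the broken line with the same end values and the value $p/\varepsilon$ at $z$. For small $\varepsilon$ this adds at most two turning points. The resulting Lipschitz $n$-modal functions converge weakly to $p\delta_z+f_1$, which therefore lies in $\mathcal M_n$. Now apply Lemma 2.2. □

**Theorem 4.2** *Let $K(x,y)=\psi(x-y)$ be a Schoenberg kernel on $\mathbb R^d$, $d\ge1$. For every $n$,*

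$$\frac{C_n}{\sqrt2}\le\sup_{\mathbb Q\in\mathcal G_n(\mathbb R^d)}D_K(\mathbb Q)\le C_n.$$

*If $\psi$ is integrable on $\mathbb R^d$, then the supremum is $(1+o(1))C_n$ as $n\to\infty$.*

*Proof* Let $\mathbb Q\in\mathcal G_n(\mathbb R^d)$. Then $f=\mathbb P_{0,\sigma}*\varphi_s$ is again a mixture of $n$ Gaussian densities. Its restriction to any line parallel to $h$ is $n$-modal by Lemma 4.1. Theorem 2.3 on each such line and Fubini's theorem give $\|\Delta_{\theta h}f\|_2\le C_n\|\Delta_hf\|_2$. The upper bound follows from (4).

For the lower bound, take $\mathbb Q=\sum_{j=1}^np_jN(jh,I)$ with $p_j$ proportional to $\sin\frac{j\pi}{n+1}$, and let $\|h\|\to\infty$. Since $\psi$ vanishes at infinity, the embeddings of components with different centres become orthogonal. The ratio of the squared distances at the shifts $h/2$ and $h$ therefore tends to

$$\frac{2\sum_jp_j^2}{\sum_{j=1}^{n+1}(p_j-p_{j-1})^2}=\frac1{2\sin^2\frac\pi{2n+2}}\ge\frac{C_n^2}2,$$

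where $p_0=p_{n+1}=0$.

Now let $\psi$ be integrable. For $u\in L^1\cap L^2$ we have $\sigma^d\|u_\sigma\|_K^2\to\|u\|_2^2\int\psi$ as $\sigma\to\infty$. We may take products with a standard Gaussian density in the last $d-1$ variables. It therefore suffices to find positive combinations $f$ of at most $n$ univariate Gaussian densities with

$$\|\Delta_{1/2}f\|_2\ge\Big(\frac2\pi-o(1)\Big)n\,\|\Delta_1f\|_2.\tag{13}$$

Fix a centred Gaussian density $\varphi$ of variance $\tau$, a nonzero smooth $A\ge0$ supported in $[0,1]$, and a positive combination $B$ of $m$ Gaussian densities. For $N=n-m$ set

$$f(x)=\sum_{j=1}^NA(j/N)\varphi(x-j)+B(x/N),\qquad q(x)=\sum_{j\in\mathbb Z}\varphi(x-j).$$

The function $q$ has period $1$ and Fourier coefficients $e^{-2\pi^2k^2\tau}$, $k\in\mathbb Z$. The sum in $f$ differs from $A(x/N)q(x)$ by $O(1/N)$, with an additional factor that decays rapidly away from $[0,N]$. The $L^2$ norm of the difference is thus $O(N^{-1/2})$. The same holds with $A'$ in place of $A$.

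Applying $\Delta_1$ to the sum replaces its coefficients by $A(j/N)-A((j-1)/N)=N^{-1}A'(j/N)+O(N^{-2})$. With errors measured in $L^2(\mathbb R)$, we obtain

$$\begin{aligned}\Delta_{1/2}f(x)&=A(x/N)\,\Delta_{1/2}q(x)+O(N^{-1/2}),\\N\Delta_1f(x)&=A'(x/N)\,q(x)+B'(x/N)+O(N^{-1/2}).\end{aligned}$$

Square, integrate, and average the periodic factors, noting that $q$ has mean $1$. This gives

$$\lim_{N\to\infty}\frac{\|\Delta_{1/2}f\|_2^2}{N^2\|\Delta_1f\|_2^2}=\frac{\|A\|_2^2\int_0^1|\Delta_{1/2}q|^2}{\|A'\|_2^2\int_0^1|q-1|^2+\|A'+B'\|_2^2}.\tag{14}$$

We choose $\tau$, $A$ and $B$ in this order. For large $\tau$ the frequencies $k=\pm1$ dominate $q-1$, so the ratio of the two integrals over $[0,1]$ is close to $4$. Taking $A$ close to $\sin\pi x$ in $H_0^1(0,1)$ makes $\|A\|_2^2/\|A'\|_2^2$ close to $\pi^{-2}$.

For $H>\max A$ and $L\ge1$, the function $B_0=H\chi(\cdot/L)-A$ is nonnegative, and $\|A'+B_0'\|_2=O(L^{-1/2})$. By convolving with a narrow Gaussian and taking Riemann sums, we can approximate $B_0$ in $H^1(\mathbb R)$ by finite positive combinations $B$ of Gaussian densities. Thus $\|A'+B'\|_2$ can be made as small as we wish, with $m$ independent of $N$.

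The limit in (14) is then arbitrarily close to $4/\pi^2$. Since $N/n\to1$, this proves (13). □

## 5 Conclusion

The two admissibility requirements behave differently when there are several modes. On the line, (A1) holds for Schoenberg kernels up to the factor $C_n$, and no bounded continuous characteristic kernel improves on this factor. Requirement (A2) fails by an unbounded factor on bimodal distributions for every nonconstant continuous translation-invariant kernel. For smooth Schoenberg kernels and $n\ge2$, the exact order of this failure is the power $2n-2$ of the ratio of the scales. The bound $C_n$ carries over to mixtures of $n$ Gaussian distributions in any dimension. We have not determined the exact constant for such mixtures at a fixed $n\ge2$, the best constant $B_n$, or the full set of kernels attaining the minimum in (2).

## Appendix

We prove Lemma 3.1. The letter $c$ denotes constants depending only on $k$.

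Let $v$ be continuous, supported in $[-2,2]$, and such that $Z(v)\le k$. There are $l\le k$ points $z_1<\dots<z_l$ in $[-2,2]$ such that $P_lv$ does not change sign, where $P_j(x)=\prod_{i\le j}(x-z_i)$ and $P_0=1$. Newton's interpolation formula gives

$$e^{-itx}=\sum_{j<l}\beta_jP_j(x)+\beta_l(x)P_l(x).$$

Here $\beta_j$ is a divided difference of order $j$ of $x\mapsto e^{-itx}$, so $|\beta_j|\le|t|^j/j!$ by the Hermite–Genocchi formula. We have $\int|P_lv|=|\int P_lv|$, and the coefficients of the $P_j$ are bounded in terms of $k$. Therefore

$$|\hat v(t)|\le\sum_{j=0}^l\frac{|t|^j}{j!}\Big|\int P_jv\Big|\le c(1+|t|)^k\sum_{j=0}^k\Big|\int x^jv(x)\,\mathrm dx\Big|.$$

Apply this to $v(x)=\chi(x)g(x+y)$, square, and integrate over $y\in\mathbb R$. By Plancherel's theorem,

$$\int|\hat\chi(t-s)|^2|\hat g(s)|^2\,\mathrm ds\le c(1+|t|)^{2k}M,$$

where

$$M:=\int W|\hat g|^2,\qquad W:=\sum_{j=0}^k|\hat\chi^{(j)}|^2.$$

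The number $M$ is finite, since $\hat g$ is bounded and $W$ decays rapidly. As $\hat\chi>0$ on $[-1,1]$, it follows that

$$\int_{t-1}^{t+1}|\hat g|^2\le c(1+|t|)^{2k}M,\qquad t\in\mathbb R.\tag{15}$$

By (15) and the rapid decay of $W$, there is an $r_0\ge1$, depending only on $k$, such that $\int_{|s|>r_0}W|\hat g|^2\le M/2$. Hence $M\le c\int_{-r_0}^{r_0}|\hat g|^2$. Summing (15) over the integers $t\in[-R,R]$ now gives

$$\int_{-R}^R|\hat g|^2\le cR^{2k+1}\int_{-r_0}^{r_0}|\hat g|^2,\qquad R\ge r_0.$$

This is the lemma for $r=r_0$. The general case follows by dilating $g$, which leaves $Z(g)$ unchanged. □
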